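# Safe Sim-to-Real Transfer in Arbitrary State Spaces: The Sample Complexity Is Exponential in the Mismatch, Not in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe sim-to-real transfer when the state space is too large for the simulator's errors to be located or learned. The agent knows a simulator that can be explored efficiently. It must find a feasible, near-optimal mixture of policies from a given class $\Pi$, and no model class or value-function class is assumed to describe the real system. The simulator may be arbitrarily wrong on an unknown region that a trajectory visits at most $k$ times, and may have relative error $\eta$ everywhere else. For horizon $H$, we prove that $\exp(\widetilde O(1+k+\eta^2H))\log|\Pi|$ real episodes suffice and that $\exp(\widetilde\Omega(k+\eta^2H))$ are necessary. Here $\eta^2H$ is the scale of the Kullback–Leibler (KL) divergence between real and simulated trajectories. For constant $k$ and polynomially small $\eta$, the sample complexity is polynomial. All data come from one feasible policy that does not depend on the reward, and any accuracy can be reached without a separation gap. We also give problems in which the simulator alone reveals nothing about the optimal policy, yet it reduces the number of real episodes from exponential to polynomial.

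## 1 Introduction

Reinforcement learning (RL) on a physical system is limited by the cost of data and by the need to act safely while collecting it. Simulators supply cheap data, but a policy that is good and feasible in simulation may be neither in reality.

Domain randomization (As et al., 2025) and constrained meta RL (Ni and Kamgarpour, 2026a) assume that the real system is covered by a family of simulators. A second line of work uses real data to repair a single simulator (Jiang, 2018; Qu et al., 2025). Building on safe reward-free exploration (Huang et al., 2023), Ni and Kamgarpour (2026b) made this repair safe. Their algorithm tests every transition of a tabular simulator and re-estimates those that fail. Its cost is polynomial in the number of states, it needs a known gap between small and large errors, and the small errors leave a bias. They name continuous state spaces and lower bounds as open directions.

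In a large state space, states do not repeat, so transitions cannot be tested one at a time. Wagenmaker et al. (2024) handle this by assuming that both systems are low rank and that a Bellman-complete value class is known. Such assumptions amount to a second, correct description of the real world. Without them, one faces agnostic policy learning, where the general bound is of order $\min\{|\Pi|,|\mathcal A|^H\log|\Pi|\}$. Exponential lower bounds persist under strong structure and even with resets (Sekhari et al., 2021; Jia et al., 2023; Krishnamurthy et al., 2025). We therefore ask:

> *How many real episodes does safe transfer require when an imperfect simulator is the only description of the real dynamics?*

Our contributions are as follows.

1. We give an algorithm that cancels the effect of the simulator's errors without estimating them. It runs short sequences of exploration policies computed in simulation and combines the outcomes with signed weights.

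2. We bound its sample complexity independently of the state space. The exponent is the total mismatch along a trajectory, in place of the horizon (Theorem 4.1). The bound is polynomial when a trajectory meets a constant number of large errors and the other errors are polynomially small (Theorem 4.2).

3. We prove that the exponent $k+\eta^2H$ is optimal up to polylogarithmic factors, and we locate the level of total-variation error that can be tolerated (Theorem 5.1). For every simulator, our exploration condition is necessary for evaluating all policies (Proposition 5.2).

Appendix A compares these results with prior work and credits the techniques we build on.

## 2 Problem setting

**Notation.** Let $[H]=\{1,\dots,H\}$. All sets and functions are measurable. For a signed kernel $K$, let $\|K\|=\sup_s|K|(s,\mathcal S)$. This is its operator norm on bounded complex functions, so it is submultiplicative. The interval $I=[i,j)$ consists of the $|I|=j-i$ steps $i,\dots,j-1$.

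### 2.1 Constrained Markov decision processes

The state space $\mathcal S$ is any standard Borel space. The action set $\mathcal A$ is finite, and $|\mathcal A|,H\ge2$. Episodes start at $s_1$, and the real system has unknown kernels $P^{\rm real}_h(\cdot\mid s,a)$. A finite family $\mathcal F$ of utilities $f=(f_h)$, with $f_h:\mathcal S\times\mathcal A\to[0,1]$, contains the rewards and a constraint function $c$. Write

$$V_f^\pi=\mathbb E_{P^{\rm real},\pi}\sum_{h=1}^Hf_h(s_h,a_h).$$

A policy is *feasible* if $V_c^\pi\ge\ell$, for a given $\ell\in[0,H]$.

### 2.2 Safe sim-to-real transfer

The agent knows the simulator $P^{\rm sim}$ and a finite class $\Pi$ of Markov policies. A mixture $\nu\in\Delta(\Pi)$ draws one policy at the start of an episode. Our bounds are logarithmic in $|\Pi|$ and $|\mathcal F|$, so discretized parametric classes are allowed.

**Definition 2.1 (Safe exploration).** Exploration is safe if the policy deployed in every episode is feasible. As in Ni and Kamgarpour (2026b), this policy may be a mixture.

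**Objective.** Explore safely. Then, for each $r\in\mathcal F$ and with no further real data, return a feasible $\nu\in\Delta(\Pi)$ whose value $V_r^\nu$ is within $\epsilon$ of the best feasible mixture.

We count episodes, each of which contains $H$ samples.

### 2.3 Assumptions

**Assumption 2.2 (Slater's condition).** A policy $\pi^0\in\Pi$ and a margin $\xi>0$ with $V_c^{\pi^0}\ge\ell+\xi$ are known.

The next assumption concerns only the simulator, so it can be checked without real data. For $i<j$, let $\bar T^\pi_{ij}(s,\cdot)$ be the simulated law of $s_j$ under $\pi$, given $s_i=s$. A *bridging policy* $b_{ij}$ acts on $[i,j)$ and may use fresh randomness and the history since step $i$. Let $\bar B_{ij}(s,\cdot)$ be its simulated law of $s_j$.

**Assumption 2.3 (Simulator cover).** For some $C\ge1$ and $\gamma\in[0,1]$, bridging policies are known such that

$$\bar T^\pi_{ij}(s,E)\le C\,\bar B_{ij}(s,E)+\gamma\tag{1}$$

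for all $1\le i<j\le H$, $\pi\in\Pi$, $s\in\mathcal S$ and $E\subseteq\mathcal S$.

This is coverability (Xie et al., 2023), required from every starting state. Lemma C.2 gives the following examples.

- A simulator of rank $d$ has $(C,\gamma)=(d,0)$. A tabular simulator has $d\le|\mathcal S|$.
- Suppose the state is a pair $(v,z)$, where $v$ takes $C_0$ values and $z$ is an uncontrolled Markov process on any space, such as a map or a patient record. The dynamics of $v$ may depend on $z$. The rank can be infinite, but $C=C_0/\gamma$ works for every $\gamma\in(0,1)$.

The real system need not share either structure.

To describe the mismatch, let $p=\max\{2,\log C\}$. A *hybrid model* is a kernel that equals $P^{\rm real}$ or $P^{\rm sim}$ at each triple $(h,s,a)$.

**Assumption 2.4 (Mismatch).** An integer $k\ge0$ and numbers $\eta,\epsilon_s\ge0$ are known. There exist an unknown region $\mathcal B\subseteq[H]\times\mathcal S\times\mathcal A$ and an unknown kernel $P'$ such that:

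(i) at every triple outside $\mathcal B$, the next-state laws satisfy $P'\ll P^{\rm sim}$ and

$$\mathrm{TV}(P^{\rm real},P')\le\epsilon_s,\qquad\Big\|\frac{dP'}{dP^{\rm sim}}-1\Big\|_{L^p(P^{\rm sim})}\le\eta;$$

(ii) under every policy and every hybrid model, a trajectory almost surely visits $\mathcal B$ at most $k$ times.

On $\mathcal B$ the real dynamics are arbitrary. The region may be infinite and may be met at different times in different episodes.

With $\eta=0$, condition (i) is the small-error condition of Ni and Kamgarpour (2026b), without the separation gap. With $\epsilon_s=0$, it holds whenever the real and simulated densities have ratio in $[1-\eta,1+\eta]$. It also holds, in any dimension, for Gaussian transitions with covariance $\sigma^2I$ whose means differ by at most $\mu\sigma$. Gaussian hypercontractivity then allows $\eta^2=e^{(p-1)\mu^2}-1$, while the trajectory KL divergence is at most $H\mu^2/2$.

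**Definition 2.5 (Total mismatch).** Let

$$\rho=p\eta^2+C\epsilon_s+\gamma^2,\qquad\Lambda=k+H\rho.$$

A cover with $\gamma\le H^{-1/2}$ contributes at most $1$ to $\Lambda$ through the term $\gamma^2$.

## 3 Algorithm design

Importance weights on actions are unbiased in the real world, but they grow like $|\mathcal A|^H$. Weights on states, computed in simulation, are small but biased. We combine the two kinds so that the biases cancel.

**Legs.** Fix a target policy $\pi\in\Pi$. Each interval $I=[i,j)$ defines a *leg*, which has a behavior and a weight. The behavior does not depend on $\pi$.

- If $|I|=1$, play a uniform action. The weight is $|\mathcal A|\,\pi_i(a_i\mid s_i)$.
- If $|I|\ge2$, run $b_{ij}$. The weight is $w^\pi_{ij}(s_i,s_j)$. Here $w^\pi_{ij}(s,\cdot)$ is the density of $\min\{\bar T^\pi_{ij}(s,\cdot),C\bar B_{ij}(s,\cdot)\}$ with respect to $\bar B_{ij}(s,\cdot)$. We fix a jointly measurable version with values in $[0,C]$.

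For any dynamics $P$, define kernels

$$K_Ig(s)=\mathbb E_{P,\text{leg}}[\text{weight}\cdot g(s_j)\mid s_i=s],\qquad T_Ig(s)=\mathbb E_{P,\pi}[g(s_j)\mid s_i=s].$$

We also write these as $K_{ij}$ and $T_{ij}$, and let $K_{ii}=T_{ii}$ be the identity. We always have $\|K_I\|\le C$, and $K_I=T_I$ when $|I|=1$.

Call step $h$ *accurate* for $P$ if condition (i) holds for $P_h$ at every $(s,a)$.

**Lemma 3.1.** If every step of $I$ is accurate and $\rho|I|\le1$, then $\|K_I-T_I\|\le7\sqrt{\rho|I|}$.

**Routes and designs.** A *route* $J$ ending at $t\in[H]$ is a partition of $[1,t)$ into consecutive legs. For $t=1$ it is empty. Executing $J$ means running its legs in order. Let $W_J^\pi$ be the product of their weights and $K_J$ the ordered product of their kernels. By the Markov property,

$$\mathbb E[W^\pi_J\,g(s_t)]=K_Jg(s_1).\tag{2}$$

Put $f^\pi_t(s)=\sum_a\pi_t(a\mid s)f_t(s,a)$, so that the value of $\pi$ is $\sum_tT_{1t}f_t^\pi(s_1)$. A *design* assigns a real coefficient $\alpha_J$ to each route. We want $\sum_{J\text{ ends at }t}\alpha_JK_J\approx T_{1t}$ for every $t$. If the routes used have at most $q$ legs, the *cost* of the design is

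$$\Gamma=\|\alpha\|_1\max\{C,|\mathcal A|\}^{q}.$$

In both designs below, the coefficients are read off by treating the $K_I$ as noncommuting symbols. They depend only on $H$ and an order $m$.

**The dyadic design.** For $t\ge2$, split $[1,t)$ recursively. Each $I$ with $|I|\ge2$ has a left child $I'$ of length $\lceil|I|/2\rceil$ and a right child $I''$. Define polynomials in a scalar $x$ by $F_I(x)=K_I$ for $|I|=1$, and otherwise by

$$F_I(x)=F_{I'}(x)F_{I''}(x)+(1-x)\,(K_I-K_{I'}K_{I''}).\tag{3}$$

By induction, $F_I(0)=K_I$ is a single leg. At $x=1$ we get the product of unit legs, so $F_I(1)=T_I$. The design for endpoint $t$ is the sum of the coefficients of $x^0,\dots,x^m$ in $F_{[1,t)}$. The empty route has coefficient $1$.

**The Neumann design.** Let $\mathbf K=(K_{ij})_{i\le j}$ be an upper-triangular $H\times H$ matrix. Let $\mathbf R$ be strictly upper triangular, with

$$R_{ij}=K_{i,i+1}K_{i+1,j}-K_{ij}.$$

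The design for endpoint $t$ is the $(1,t)$ entry of $\mathbf K(\mathbf I+\mathbf R+\dots+\mathbf R^{m-1})$.

**Algorithm 1: Safe transfer by signed routes.**

*Input:* a design $\alpha$, a number of episodes $n$, and a tolerance $\tau$.

1. In each episode, independently, follow $\pi^0$ with probability $1-\xi/H$. Otherwise, *explore*: draw $J$ with probability $|\alpha_J|/\|\alpha\|_1$, execute it, and then follow $\pi^0$.
2. For $\pi\in\Pi$ and $f\in\mathcal F$, set
$$\hat V_f^\pi=\frac{H\|\alpha\|_1}{\xi n}\sum_{\text{exploring episodes}}\operatorname{sign}(\alpha_J)\,W_J^\pi\,f^\pi_t(s_t),$$
where $J$ is the episode's route and $t$ its endpoint. Extend $\hat V_f$ linearly to $\Delta(\Pi)$.
3. Given $r\in\mathcal F$, return a maximizer of $\hat V_r^\nu$ over $\nu\in\Delta(\Pi)$ subject to $\hat V_c^\nu\ge\ell+\tau$. If there is none, return $\pi^0$.

## 4 Theoretical guarantees

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and set

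$$\tau=\frac{\xi\epsilon}{4H},\qquad D=2C|\mathcal A|H,\qquad\iota=\log\frac D\tau .$$

Constants in $O(\cdot)$ are absolute. The proofs give explicit values of $m$ and $n$.

**Theorem 4.1.** Under Assumptions 2.2–2.4, Algorithm 1 with the dyadic design uses

$$n\le\exp\!\big(O(\iota^3+\iota^4\Lambda)\big)\,\log\frac{2|\Pi||\mathcal F|}{\delta}$$

episodes and has the following guarantees. The first holds surely. The other two hold together with probability at least $1-\delta$.

1. **Safe exploration.** The deployed policy is feasible.
2. **Uniform evaluation.** $|\hat V_f^\pi-V_f^\pi|\le\tau$ for all $\pi\in\Pi$ and $f\in\mathcal F$.
3. **Planning accuracy.** For every $r\in\mathcal F$, the output is feasible and $\epsilon$-optimal.

**Theorem 4.2.** Suppose in addition that $14\sqrt{H^3\rho}\le D^{-\beta}$ for some $\beta>0$. With the Neumann design, the same guarantees hold for

$$n=O\!\left(D^{4(k+1)+8k/\beta}\Big(\frac{8H^2}{\xi\epsilon}\Big)^{4/\beta}\frac{H^3}{\xi^3\epsilon^2}\log\frac{2|\Pi||\mathcal F|}{\delta}\right).$$

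If $\rho=0$, one may take $\beta=\infty$, and the estimates are exactly unbiased.

Neither bound involves $|\mathcal S|$ or $|\mathcal B|$, and neither has an error floor. Both cover cases where direct transfer fails. A single arbitrary error can make simulated values uninformative, yet Theorem 4.2 is polynomial for every constant $k$ and $\beta$. At $\eta=H^{-1/2}\log H$, real and simulated trajectories can be almost perfectly distinguishable, yet Theorem 4.1 is quasi-polynomial.

The mismatch parameters enter only through $m$ and $n$. Upper bounds on them suffice, and exploration stays safe even if those bounds are wrong.

**Remark (a different real system in every episode).** Suppose an unobserved real kernel is drawn i.i.d. in each episode, as for a fleet of robots or a population of patients. Let each draw satisfy Assumption 2.4 with its own region, and average all values over the draw. Both theorems still hold, because the bias bound (5) below applies to each draw and the episodes remain i.i.d.

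**Proof sketch.** First, inclusion–exclusion writes the real trajectory law as a signed combination of laws in which only $k$ timesteps are inaccurate.

Second, we bound the polynomial (3) on the complex circle $|x|=2$. Adding the errors of Lemma 3.1 over the short intervals of the tree would give $H\sqrt\rho$, which is too large. However, these first-order errors cancel exactly. What remains at each node is the product of its two children's errors, of order $\rho|I|$. This sums to $H\rho$ on each level and yields $\|F_{[1,t)}(x)\|\le\exp(\widetilde O(1+\Lambda))$.

Third, Cauchy's estimate shows that coefficients beyond degree $\widetilde O(1+\Lambda)$ are negligible. The lower coefficients involve only $\widetilde O(1+\Lambda)$ legs, which bounds the variance. Mixing with $\pi^0$ gives safe exploration, and tightening the constraint gives a feasible output.

## 5 Lower bounds

A family of problems *needs $n_0$ episodes* if no algorithm using fewer episodes is $\epsilon$-optimal with probability $0.9$ on every member. The algorithm may be adaptive. Each family below has a finite state space, one reward, a vacuous constraint, $\gamma=0$, and $\log|\Pi|\le H\log|\mathcal A|$.

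**Theorem 5.1.**

(a) *Large errors and relative errors.* Let $0\le k\le H-2$, $\eta\in[0,1)$ and $\epsilon\le1/64$. Let $G$ be either of

$$k+\Big\lfloor\frac{(H-2-k)\eta^2}{3\log(4H)}\Big\rfloor,\qquad k+\Big\lfloor\frac{\log(1/(16\epsilon))}{\log(1/\eta)}\Big\rfloor,$$

and suppose $1\le G\le H-2$. Some family with these parameters, $C=|\mathcal A|$ and $\epsilon_s=0$ needs $|\mathcal A|^G/(64\epsilon)^2$ episodes.

(b) *Total-variation errors.* Let $C\ge H\ge5$ be integers and $\epsilon_s\in(0,1]$. Suppose

$$G=\Big\lfloor\min\big\{H-3,\sqrt{C\epsilon_s(H-3)/2}\big\}\Big\rfloor\ge2.$$

Some family with three actions and $k=\eta=0$ needs $\frac12(10/7)^G$ episodes at accuracy $\epsilon=\epsilon_s/64$.

(c) *The value of the simulator.* Let $H\ge3$ and $\epsilon=1/64$. There is a distribution over pairs $(P^{\rm sim},P^{\rm real})$ with $|\mathcal A|=C=2$, $k=1$ and $\rho=0$ such that:

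- Algorithm 1 solves every pair with $\mathrm{poly}(H)$ episodes;
- without the simulator, the family needs $2^{H-2}$ episodes;
- with the simulator but no real data, the average success probability is at most $2^{-(H-2)}+0.01$.

The first choice of $G$ in (a) matches the exponent $k+\eta^2H$ of Theorem 4.1 up to polylogarithmic factors. The second shows that an extra power of $1/\epsilon$, as in Theorem 4.2, is unavoidable when $\eta>0$.

Part (b) shows that the factor $C$ in front of $\epsilon_s$ cannot be removed. Suppose $H\le C\le\mathrm{poly}(H)$ and $\gamma=0$, with $|\mathcal A|$ and $1/\xi$ polynomial in $H$. Then quasi-polynomial worst-case sample complexity at every inverse-polynomial accuracy is possible exactly when $k+\eta^2H+CH\epsilon_s$ is polylogarithmic in $H$.

The cover assumption is necessary for uniform evaluation, whatever the simulator.

**Proposition 5.2.** Fix any class $\Pi$ and any simulator with at least two states. Suppose that, for some state $s$ and some $2\le i<j\le H-1$, no bridging policy satisfies (1) at $s$. Then there is a utility $f$ with the following property. Estimating all $V_f^\pi$ within $\gamma/2$ with probability $0.9$, in every real system with $k=2$ and $\eta=\epsilon_s=0$, takes at least $0.8\,C$ episodes.

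## 6 Conclusion and future work

An imperfect simulator that can be explored can replace structural assumptions on the real system. Safe transfer to any accuracy is then possible in any state space. Its cost is exponential in the mismatch accumulated along a trajectory, and this dependence cannot be avoided.

**Limitations and future work.** The exponents in Theorems 4.1 and 5.1(a) differ by polylogarithmic factors. For the term $CH\epsilon_s$ they also differ by a square root. Planning enumerates $\Pi$ and uses exact simulated density ratios. Safety is in expectation over the deployed mixture. For a small, fixed tabular system whose mismatch region is visited often, the bound of Ni and Kamgarpour (2026b) is better than ours. Closing the gaps and finding an oracle-efficient planner remain open.

## References

- Y. As et al. SPiDR: A simple approach for zero-shot safety in sim-to-real transfer. 2025.
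- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
- R. Huang, J. Yang, and Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. ICLR, 2023.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
- N. Jiang. PAC reinforcement learning with an imperfect model. AAAI, 2018.
- N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.
- A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. NeurIPS, 2024.
- T. Ni and M. Kamgarpour. Constrained meta reinforcement learning with provable test-time safety. arXiv:2601.21845, 2026a.
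- T. Ni and M. Kamgarpour. Provably safe sim-to-real transfer. arXiv:2609.01418, 2026b.
- C. Qu, L. Shi, K. Panaganti, P. You, and A. Wierman. Hybrid transfer reinforcement learning: provable sample efficiency from shifted-dynamics data. AISTATS, 2025.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22, 2009.
- J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
- O. Schlisselberg and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. Preprint, 2026.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
- C. Shi, R. Wan, V. Chernozhukov, and R. Song. Deeply-debiased off-policy interval estimation. ICML, 2021.
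- Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. ICML, 2021.
- A. Wagenmaker et al. Overcoming the sim-to-real gap: leveraging simulation to learn to explore for real-world RL. arXiv:2410.20254, 2024.
- T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- T. Xie, Y. Ma, and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. NeurIPS, 2019.

## Appendix A: Comparison with related work

| Work | States | Main assumptions | Safe exploration | Real episodes |
|---|---|---|---|---|
| Qu et al. (2025) | finite | separation gap, reachability | no | polynomial in the number of states |
| Ni and Kamgarpour (2026b) | finite | separation gap, $\epsilon_s\le\xi/(4H^3)$ | yes | polynomial in the number of states, with extra error $4H^4\epsilon_s/\xi$ |
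| Wagenmaker et al. (2024) | general | both systems low rank, Bellman completeness, reachability, small mismatch | no | polynomial |
| Trajectory importance sampling | general | none | no | exponential in $H$ |
| Theorem 4.1 | general | Assumptions 2.2–2.4 | yes | $\exp(\widetilde O(1+\Lambda))$ |
| Theorem 4.2 | general | also polynomially small $\rho$ | yes | polynomial for constant $k$ |

The first three rows compete with all policies, and the last three with the class $\Pi$. Jiang (2018) obtains bounds free of the number of states when finitely many transitions are wrong, under an additional condition on the errors. Under our assumptions, we know of no earlier bound that improves on trajectory importance sampling or on testing every policy.

Several ingredients have precedents.

- State weights come from marginalized importance sampling (Xie et al., 2019).
- The Neumann design is the classical correction of an approximate inverse. Its first correction is analogous to doubly robust estimation (Jiang and Li, 2016).
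- Higher-order bias correction appears in Robins et al. (2008) and Shi et al. (2021). They combine different observations through U-statistics, whereas each of our terms is measured on one trajectory.
- Kwon et al. (2024) use policies that switch at checkpoints in latent MDPs, at a cost exponential in the number of contexts. Schlisselberg and Mansour (2026) obtain tabular regret bounds exponential in the number of adversarial timesteps.
- Mixing with a baseline and tightening the constraint are standard, and are used by Ni and Kamgarpour (2026b).
- Our lower bounds use the known devices of states that never repeat (Sekhari et al., 2021) and hidden parities (Tian et al., 2021).

The main new step is the interpolation (3) and its second-order bound.

## Appendix B: Proofs

### B.1 Proof of Lemma 3.1

Let $d=|I|$. The case $d=1$ is exact, so assume $d\ge2$. Fix $s_i=s$ and run any policy in the simulator. Let $M_u$ be the likelihood ratio of $P'$ to $P^{\rm sim}$ over the first $u$ transitions. Then $M_u$ is a martingale with $M_0=1$, and

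$$\|M_u-M_{u-1}\|_p\le\eta\|M_{u-1}\|_p .$$

Lemma C.1 gives $\|M_u\|_p^2\le(1+(p-1)\eta^2)^u$. Applying the same lemma to $M_u-1$ gives

$$\|M_d-1\|_p^2\le\sum_{u=1}^d(p-1)\eta^2\|M_{u-1}\|_p^2\le e^{pd\eta^2}-1\le(e-1)\,pd\eta^2,$$

where we used $pd\eta^2\le1$.

Write $w=w^\pi_{ij}$. Let $B,B',\bar B$ be the laws of $s_j$ under $b_{ij}$ in $P,P',P^{\rm sim}$, and let $T,T',\bar T$ be the corresponding laws under $\pi$. Then $K_I(s,\cdot)=wB$. We compare the measures along the chain $wB,\ wB',\ w\bar B,\ \bar T,\ T',\ T$.

- Coupling the transitions step by step gives $\|wB-wB'\|\le2Cd\epsilon_s$ and $\|T'-T\|\le2d\epsilon_s$.
- By (1), $\|w\bar B-\bar T\|\le\gamma$.
- In the simulator, $0\le w\le C$ and $\mathbb Ew\le1$. Hence $\|w\|_{p/(p-1)}\le C^{1/p}\le e$. Hölder's inequality gives $\|wB'-w\bar B\|\le\mathbb E[w|M_d-1|]\le e\|M_d-1\|_p$.
- Under $\pi$, we have $\|\bar T-T'\|\le\|M_d-1\|_p$.

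Since $(1+e)\sqrt{e-1}\le5$ and $Cd\epsilon_s\le1$, the Cauchy–Schwarz inequality yields

$$\|K_I-T_I\|\le5\sqrt{dp\eta^2}+4\sqrt{dC\epsilon_s}+\sqrt{d\gamma^2}\le\sqrt{42\,d\rho}\le7\sqrt{d\rho}.\qquad\square$$

### B.2 From the mismatch region to $k$ timesteps

For $U\subseteq[H]$, let $P^U$ be the hybrid model that equals $P^{\rm sim}$ at triples $(h,s,a)\in\mathcal B$ with $h\notin U$, and equals $P^{\rm real}$ elsewhere. Every step outside $U$ is accurate for $P^U$.

**Lemma B.1.** There are numbers $c_U$, indexed by the sets with $|U|\le k$, such that $\sum_U|c_U|\le(3H)^k$ and the trajectory laws of every policy satisfy

$$\mathbb P^{\rm real}=\sum_Uc_U\mathbb P^U .$$

*Proof.* For a fixed policy, the trajectory law is multilinear in the $H$ transition kernels. Write $P_h^{\rm real}=P^\emptyset_h+\Delta_h$, where $\Delta_h$ vanishes outside $\mathcal B$, and expand. The term that uses $\Delta_h$ exactly for $h\in Q$ is a signed measure carried by trajectories that are in $\mathcal B$ at every step of $Q$. If $|Q|>k$, this term vanishes on the set $\mathcal T$ of trajectories with at most $k$ visits to $\mathcal B$.

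If $|Q|\le k$, substituting $\Delta_h=P_h^{\rm real}-P_h^\emptyset$ turns the term into $\sum_{U\subseteq Q}(-1)^{|Q\setminus U|}\mathbb P^U$. The total number of summands is

$$\sum_{u\le k}\binom Hu2^u\le(3H)^k .$$

This proves the identity on $\mathcal T$. By condition (ii), both sides vanish outside $\mathcal T$. $\square$

### B.3 From a design to the guarantees

For a design $\alpha$, define

$$\operatorname{bias}(\alpha)=(3H)^k\max_{\pi\in\Pi,\ |U|\le k}\ \sum_{t=1}^H\Big\|\sum_{J\text{ ends at }t}\alpha_JK_J-T_{1t}\Big\|,\tag{4}$$

where the kernels are computed in $P^U$.

**Lemma B.2.** If $\operatorname{bias}(\alpha)\le\tau/2$ and $\Gamma\ge1$, the three guarantees of Theorem 4.1 hold for

$$n=\Big\lceil\frac{12H\Gamma^2}{\xi\tau^2}\log\frac{2|\Pi||\mathcal F|}\delta\Big\rceil .$$

*Proof.* **Safe exploration.** Utilities are nonnegative and $\ell+\xi\le H$. The constraint value of the deployed mixture is therefore at least $(1-\xi/H)(\ell+\xi)\ge\ell$.

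**Uniform evaluation.** Both $\mathbb E\hat V_f^\pi$ and $V_f^\pi$ are linear combinations of integrals of fixed bounded functions against trajectory laws. By Lemma B.1, their difference in the real system is the $c_U$-combination of their differences in the models $P^U$. Applying (2) in each $P^U$ and using $|f_t^\pi|\le1$ gives

$$|\mathbb E\hat V_f^\pi-V_f^\pi|\le\operatorname{bias}(\alpha)\le\tau/2 .\tag{5}$$

The estimate is an average of $n$ i.i.d. variables. Each has absolute value at most $H\Gamma/\xi$ and second moment at most $H\Gamma^2/\xi$. Bernstein's inequality gives

$$\Pr\big(|\hat V_f^\pi-\mathbb E\hat V_f^\pi|>\tau/2\big)\le2\exp\Big(-\frac{n\xi\tau^2}{12H\Gamma^2}\Big).$$

A union bound over $\Pi\times\mathcal F$ proves the claim. It extends to mixtures by linearity.

**Planning accuracy.** Let $\nu^\star$ be an optimal feasible mixture. Set $\lambda=2\tau/\xi\le1$ and $\nu'=(1-\lambda)\nu^\star+\lambda\pi^0$. Then $V_c^{\nu'}\ge\ell+2\tau$, so $\nu'$ satisfies the empirical constraint. The output $\hat\nu$ has $V_c^{\hat\nu}\ge\hat V_c^{\hat\nu}-\tau\ge\ell$. Since $\xi\le H$, it also has

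$$V_r^{\hat\nu}\ge V_r^{\nu'}-2\tau\ge V_r^{\nu^\star}-\lambda H-2\tau\ge V_r^{\nu^\star}-\epsilon .\qquad\square$$

### B.4 Proof of Theorem 4.1

Fix $\pi$, a set $U$ with $|U|\le k$, and an endpoint $t\ge2$. Compute all kernels in $P^U$. The tree on $[1,t)$ has height at most $L=\lceil\log_2H\rceil$. Let $d_I$ be the height of node $I$, with leaves at height $0$. In this subsection, one or two primes denote quantities of the left or right child.

**Step 1: the cost of the design.** Put $E_I=F_I-K_I$. Equation (3) becomes

$$E_I=x(K'K''-K_I)+K'E''+E'K''+E'E''.\tag{6}$$

At leaves $E_I=0$, so $E_I$ has no constant term.

Every monomial in the coefficient of $x^u$ is a partition of $I$ into at most $1+ud_I$ legs. Indeed, by induction the four terms of (6) have at most $2+u(d_I-1)$ legs, and $u\ge1$.

Let $\varphi_I(x)$ be the polynomial whose $u$-th coefficient is the $\ell_1$ norm of the formal coefficient of $x^u$ in $F_I$. By (6), coefficientwise,

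$$\varphi_I\le\varphi'\varphi''+2x\le(1+2x)\varphi'\varphi''.$$

Hence $\varphi_I\le(1+2x)^{|I|-1}$. Summing over degrees up to $m$ and over all endpoints gives $\|\alpha\|_1\le H(3H)^m$. Therefore

$$\Gamma\le H(3H)^m\max\{C,|\mathcal A|\}^{1+mL}\le D^{2+m(L+1)}.\tag{7}$$

**Step 2: small intervals.** Fix $x\in\mathbb C$ with $|x|=2$. Call $I$ *small* if it is disjoint from $U$ and $175^2L\rho|I|\le1$. Children of small nodes are small. For a small node, define

$$\kappa_I=7\sqrt{\rho|I|},\qquad\zeta_I=\sqrt L\,\kappa_I\le\tfrac1{25},$$

$$Y_I=xT_I+(1-x)K_I,\qquad Z_I=F_I(x)-Y_I .$$

By Lemma 3.1, $\|K_I-T_I\|\le\kappa_I$, and so $\|Y_I\|\le1+3\kappa_I$. Since $T'T''=T_I$, expanding both sides verifies

$$Y'Y''=xT_I+(1-x)K'K''-x(1-x)(T'-K')(T''-K'').$$

Substituting into (3), we obtain

$$Z_I=-x(1-x)(T'-K')(T''-K'')+Z'Y''+Y'Z''+Z'Z''.\tag{8}$$

Let $z_I=\|Z_I\|$. We have $|x(1-x)|\le6$ and $\kappa'^2+\kappa''^2=\kappa_I^2$, so $\kappa'\kappa''\le\kappa_I^2/2$. Thus (8) gives

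$$z_I\le3\kappa_I^2+(z'+z'')(1+3\kappa_I)+z'z''.\tag{9}$$

We claim that

$$z_I\le3d_I\kappa_I^2e^{25\zeta_I}.\tag{10}$$

Note that (10) implies $z_I\le9\zeta_I^2\le\zeta_I$. At leaves, $z_I=0$. At an internal node, each child has length at most $2|I|/3$, so $25\zeta'$ and $25\zeta''$ are at most $21\zeta_I$. The induction hypothesis therefore gives

$$z'+z''\le3(d_I-1)\kappa_I^2e^{21\zeta_I},\qquad z''\le\zeta_I .$$

Using $\kappa_I\le\zeta_I$ in (9),

$$z_I\le3\kappa_I^2+(z'+z'')(1+4\zeta_I)\le3d_I\kappa_I^2e^{25\zeta_I}.$$

This proves (10). In particular, $\|F_I(x)\|\le1+4\zeta_I\le2$ for every small node.

**Step 3: the remaining intervals.** Call a node *large* if it is neither small nor a leaf. At most $kL$ internal nodes meet $U$.

An internal node at depth $u$ has length at least $2$ and at most $\lceil H/2^u\rceil$, hence at most $2H/2^u$. If it is large and disjoint from $U$, then $2^u<2\cdot175^2LH\rho$. Summing $2^u$ over these depths, the total number of large nodes is at most

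$$N=kL+4\cdot175^2LH\rho .$$

Let $N_I$ count the large nodes in the subtree of $I$. We claim that $\|F_I(x)\|\le\frac12(6C)^{N_I+1}$. For small nodes this follows from Step 2. Leaves have norm $1$, even if they lie in $U$. For a large node, $N_I=N'+N''+1\ge1$, and (3) gives

$$\|F_I(x)\|\le\|F'(x)\|\,\|F''(x)\|+6C^2\le\tfrac14(6C)^{N_I+1}+6C^2\le\tfrac12(6C)^{N_I+1}.$$

**Step 4: truncation.** By Cauchy's estimate on $|x|=2$, the coefficient of $x^u$ in $F_{[1,t)}$ has operator norm at most $2^{-u-1}(6C)^{N+1}$. Since $F_{[1,t)}(1)=T_{1t}$, summing over $u>m$ and over $t$ gives

$$\operatorname{bias}(\alpha)\le H(3H)^k\,2^{-m-1}(6C)^{N+1}.$$

This is at most $\tau/2$ for

$$m=\Big\lceil\log_2\frac{H(3H)^k(6C)^{N+1}}{\tau}\Big\rceil=O(\iota+\iota^2\Lambda).$$

By (7), $\log\Gamma=O(\iota^3+\iota^4\Lambda)$. Since $H/\xi\le1/\tau$, Lemma B.2 completes the proof. $\square$

### B.5 Proof of Theorem 4.2

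Each route in the Neumann design has at most $2m-1$ legs. A row of $\mathbf K$ contains at most $H$ monomials, and a row of $\mathbf R$ at most $2H$. Hence $\|\alpha\|_1\le H\sum_{u<m}(2H)^u\le(2H)^m$, and $\Gamma\le D^{2m}$.

Compute kernels in $P^U$ with $|U|\le k$. Let $\mathbf T=(T_{ij})_{i\le j}$. Let $\mathbf N$ have entries $T_{i,i+1}=K_{i,i+1}$ on the superdiagonal and zeros elsewhere. Then $\mathbf T=(\mathbf I-\mathbf N)^{-1}$ and $(\mathbf I-\mathbf N)\mathbf K=\mathbf I-\mathbf R$. Consequently,

$$\mathbf K\sum_{u<m}\mathbf R^u=\mathbf T-\mathbf T\mathbf R^m .$$

The first row of $\mathbf T\mathbf R^m$ contains at most $H^{m+1}$ products of the form

$$T_{1i_0}R_{i_0i_1}\cdots R_{i_{m-1}i_m},\qquad i_0<\dots<i_m .$$

Every $R_{ij}$ has norm at most $2C$. We can also write

$$R_{ij}=T_{i,i+1}(K_{i+1,j}-T_{i+1,j})-(K_{ij}-T_{ij}).$$

If $[i,j)$ is disjoint from $U$, Lemma 3.1 therefore gives $\|R_{ij}\|\le14\sqrt{H\rho}\le D^{-\beta}/H$. The intervals in a product are disjoint, so at most $k$ of them meet $U$. For $m>k$,

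$$\operatorname{bias}(\alpha)\le(3H)^kH^{m+1}(2C)^k\big(D^{-\beta}/H\big)^{m-k}\le H\,D^{2k-\beta(m-k)}.$$

Take $m=k+\lceil(2k+\log_D(2H/\tau))/\beta\rceil$. The bias is then at most $\tau/2$, and

$$\Gamma^2\le D^{4(k+1)+8k/\beta}(2H/\tau)^{4/\beta}.$$

If $\rho=0$, take $m=k+1$. Every product then contains a zero factor, so the bias vanishes. In both cases Lemma B.2 applies. $\square$

### B.6 Proof of Theorem 5.1

**A common reduction.** Set $c\equiv1$, $\ell=0$ and $\xi=H$. States are layered by time, and we specify the kernels only on the appropriate layer. Steps that are not described change nothing in either system.

At step $1$, both systems draw a context $z$ uniformly from a finite set $\mathcal Z$. It stays in the state for the rest of the episode. Then come $G$ consecutive blocks of steps. Each policy in $\Pi$ is an action sequence $a$ that plays $a_g$ throughout block $g$.

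We choose a secret $a^\star\in\Pi$ uniformly. The real dynamics depend on hidden tables $\sigma(z)$, which are drawn i.i.d. over $z$ given $a^\star$. In the *averaged system*, a fresh table is instead drawn in each episode. Given the claimed bound $n_0$, take $\mathcal Z$ so large that each of the following has probability at least $0.99$:

- the contexts of the first $\lceil n_0\rceil$ episodes are distinct, in which case the real and averaged transcripts can be coupled to agree;
- every policy in $\Pi$ has real value within $\epsilon/2$ of its averaged value, by the law of large numbers.

In each construction, $a^\star$ beats every other policy by at least $8\epsilon$ in the averaged system. On the second event, an $\epsilon$-optimal mixture thus puts mass at least $3/4$ on $a^\star$. So an algorithm that succeeds with probability $0.9$ on every instance identifies $a^\star$ with probability at least $0.88$ in the averaged system. We rule this out.

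**Proof of (a).** Let $\Pi=\mathcal A^G$. The first action $a_g$ of block $g$ is stored in the state until the block ends, and later actions in the block have no effect. Each step of the block produces a sign, which is recorded in the state. In the simulator the signs are fair. In the real system they are conditionally independent with mean $\eta_g\sigma_{g,a_g}(z)$, where $\sigma_{g,a}(z)\in\{\pm1\}$. The only reward is paid at step $H$. It equals $\frac12(1+\prod_gy_g)$, where $y_g$ is the majority sign of block $g$.

In the simulator, a policy affects only the one stored action. Uniform actions therefore give a cover with $C=|\mathcal A|$ and $\gamma=0$.

We use $k$ blocks of length $1$ with $\eta_g=1$. Their steps form $\mathcal B$. All other blocks have $\eta_g=\eta$, so their density ratios are $1\pm\eta$. Let $\mu=\prod_g\mathbb E[y_g\mid\sigma_{g,a_g}=1]$. The other blocks are chosen as follows.

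- For the first value of $G$, their length is the least odd integer that is at least $2\log(4H)/\eta^2$. This is at most $3\log(4H)/\eta^2$, so the blocks fit into steps $2,\dots,H-1$. By Hoeffding's inequality, each majority is wrong with probability at most $1/(4H)$. Hence $\mu\ge1/2$.
- For the second value of $G$, their length is $1$. Then $\mu=\eta^{G-k}\ge16\epsilon$.

Let $\theta=16\epsilon/\mu\le1$. Draw each table with density $1+\theta\prod_g\sigma_{g,a^\star_g}$ with respect to the uniform law. The averaged value of $a$ is $\frac12+8\epsilon\,\mathbf 1\{a=a^\star\}$.

Let $\mathbb P_0$ denote the averaged system with $\theta=0$. Under $\mathbb P_0$, the entries of the table are independent given the episode, and entries that were not used have conditional mean zero. The likelihood ratio of an episode is therefore $1+X$, where

$$X=\theta\,\mathbf 1\{a=a^\star\}\prod_g\mathbb E_0[\sigma_{g,a_g}\mid\text{episode}].$$

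In the first case, $|X|\le\theta\le32\epsilon$. In the second, $|X|\le\theta\eta^{G-k}=16\epsilon$.

We have $\mathbb E_0X=0$, and $-\log(1+X)\le-X+X^2$ for $|X|\le1/2$. The chain rule then gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{a^\star})\le(32\epsilon)^2\,\mathbb E_0n_{a^\star},$$

where $n_a$ counts the episodes whose stored actions form the sequence $a$. Since $\sum_an_a\le n$, Pinsker's and Jensen's inequalities bound the probability of identifying $a^\star$ by

$$|\mathcal A|^{-G}+\sqrt{\frac{(32\epsilon)^2n}{2|\mathcal A|^G}} .$$

For $n<|\mathcal A|^G/(64\epsilon)^2$, this is less than $\frac12+\sqrt{1/8}<0.88$.

**Proof of (b).** Let $\mathcal A=\{0,1,2\}$ and $\Pi=\{0,1\}^G$. Every block has length $q=\lfloor(H-3)/G\rfloor$. The state contains a register $v\in\mathbb Z_C$, initially $0$.

*The simulator.* At each step of a block that has not yet fired, the block *fires* with probability $1/q$. When block $g$ fires under action $a$, a uniform $y_g\in\mathbb Z_C$ is recorded in the state. If $a\in\{0,1\}$, the register becomes $v+ay_g$. If $a=2$, it is redrawn uniformly and independently.

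The law of the records does not depend on the policy. Always playing action $2$ makes the register uniform given the records, provided some block has fired since the start of the leg. Otherwise the register is unchanged under every policy. This gives a $(C,0)$-cover.

Call the state *on track* if $v-\sum_{g\text{ fired}}a_g^\star y_g=0$. Firing with $a=a^\star_g$ preserves this difference. Firing with any other action makes it uniform.

*The real system.* Let $\sigma_1(z),\dots,\sigma_G(z)$ be independent Bernoulli$(1/G)$ variables. Given that block $g$ fires with a wrong action, the next state is on track with probability $\sigma_g(z)G/C$, in place of $1/C$. Its conditional laws given on track and off track are unchanged. The total-variation error is at most

$$\frac{G}{Cq}\le\frac{2G^2}{C(H-3)}\le\epsilon_s .$$

At step $H-1$, if the state is on track and all $\sigma_g(z)$ are zero, a flag is raised with probability $\epsilon_s$. The simulator never raises it. The only reward is the flag at step $H$.

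*Values.* If all $\sigma_g$ are zero, the final state is on track exactly when every firing action was correct. So $a^\star$ has averaged value $\epsilon_s(1-1/G)^G\ge\epsilon_s/4$. A block fails to fire with probability at most $1/e$, so every other policy in $\Pi$ has at most $1/e$ times this value. The gap is at least $\epsilon_s/8=8\epsilon$.

*Information.* Before the flag step, each $\sigma_g$ enters the likelihood ratio to the simulator in at most one factor, and that factor has mean $1$ over $\sigma_g$. In the averaged system, the trajectory up to the flag step therefore has exactly the simulated law. We can thus couple the averaged system with the simulator until the first episode in which all firing actions are correct.

The simulated transcript is independent of $a^\star$. In each simulated episode, all firing actions are correct with probability at most

$$\mathbb E\,2^{-\#\text{fired blocks}}\le\Big(\frac{1+1/e}2\Big)^G\le0.7^G .$$

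So $a^\star$ is identified with probability at most $n\,0.7^G+2^{-G}$. For $n<\frac12(10/7)^G$, this is less than $3/4$.

**Proof of (c).** Use the real system of (a) with two actions and $G=H-2$ blocks of length $1$, all with $\eta_g=1$. Let the state store only $z$ and the running product of the signs. The transcript carries the same information as before. By the proof of (a), an algorithm without the simulator needs $2^{H-2}$ episodes.

Let the simulator use the true signs $\sigma_{g,a}(z)$ in blocks $g<G$, and a fair sign in block $G$. It is wrong at one step, so $k=1$ and $\eta=\epsilon_s=0$. The entries with $g<G$ are uniform whatever $a^\star$ is, so the simulator is independent of $a^\star$. Together with the second event of the reduction, this proves the claim about algorithms without real data.

Given $z$, the simulator is deterministic before block $G$ and has two states per layer. A bridging policy picks one of the two uniformly and steers to it if it is reachable. Across block $G$, the product becomes uniform under every policy. This is a $(2,0)$-cover, so Theorem 4.2 applies with $\rho=0$ and gives $\mathrm{poly}(H)$ episodes. $\square$

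### B.7 Proof of Proposition 5.2

Pick distinct states $s^+$ and $s^-$, and let $f$ pay $1$ only for being at $s^+$ at step $j+1$. For $E\subseteq\mathcal S$, let $Q_E$ agree with the simulator except at two steps. Step $i-1$ always leads to $s$. Step $j$ leads to $s^+$ from $E$ and to $s^-$ from its complement. Each $Q_E$ has $k=2$ and $\eta=\epsilon_s=0$, and the value of $\pi$ in it is $\bar T^\pi_{ij}(s,E)$.

Run the learner for $n$ episodes in $Q_\emptyset$. Its behavior on $[i,j)$ in a uniformly chosen episode is a bridging policy from $s$, with the earlier transcript serving as internal randomness. By hypothesis, there are $\pi$ and $E$ such that this bridging policy satisfies

$$\bar T^\pi_{ij}(s,E)>C\bar B_{ij}(s,E)+\gamma .$$

Hence $\bar B_{ij}(s,E)<1/C$, and the values of $\pi$ in $Q_\emptyset$ and $Q_E$ differ by more than $\gamma$. The two transcripts can be coupled to agree until $E$ is visited at step $j$, so their total-variation distance is at most $n/C$. Success with probability $0.9$ in both systems requires this distance to be at least $0.8$. $\square$

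## Appendix C: Supporting lemmas

**Lemma C.1 (Rio, 2009, Proposition 2.1).** Let $p\ge2$, and let $X,Y\in L^p$ be real random variables with $\mathbb E[Y\mid X]=0$. Then

$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .$$

**Lemma C.2 (Constructing covers).**

(i) If, at each step, the simulator's next-state laws span a space of dimension at most $d$, then Assumption 2.3 holds with $(C,\gamma)=(d,0)$.

(ii) Suppose that for all $i,j,s$, some measure of mass at most $C_0$ is at least $\bar T^\pi_{ij}(s,\cdot)$ for every $\pi\in\Pi$. Then Assumption 2.3 holds with $C=C_0/\gamma$ for every $\gamma\in(0,1)$.

*Proof.* Fix $i,j,s$. In both parts, $b_{ij}$ follows a uniformly chosen member of a list of policies from $\Pi$. It suffices to find a list of length at most $C$ whose laws add up to at least $\bar T^\pi_{ij}(s,E)-\gamma$, for all $\pi$ and $E$. Since $\Pi$ is finite, taking the first such list in a fixed order makes the choice measurable in $s$.

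For (i), the laws $\bar T^\pi_{ij}(s,\cdot)$ span a space of dimension at most $d$. Choose among them a basis of maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, every law has coefficients in $[-1,1]$ in this basis. It is therefore at most the sum of the basis laws.

For (ii), start from the empty list. Add a policy as long as its law exceeds the maximum of the listed laws by total mass more than $\gamma$. Each addition increases the mass of that maximum by more than $\gamma$, and this mass never exceeds $C_0$. The process stops after at most $C_0/\gamma$ additions, with a list of the required kind. $\square$
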